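# MINIMUM SPANNING BALLS WITH OUTLIERS: PEELING ALGORITHMS, THEIR OPTIMAL EXPONENTS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Datta and Parui proposed to detect outliers in high dimensions by repeatedly deleting the contact points of the smallest enclosing ball. Suppose that all but $z$ of the given points in $\mathbb R^d$ fit in a ball of radius $r$. Their peeling procedure reaches radius $r$ after at most $(d+1)z$ deletions, and a weighted form reaches radius $(1+\varepsilon)r$, for $0<\varepsilon\le1$, after $O(z/\sqrt\varepsilon)$ deletions. We prove that both exponents are optimal in the worst case. Unless P = NP, no algorithm running in time polynomial in the input length and $1/\varepsilon$ attains the factor $d^{1-\eta}$ or the factor $\varepsilon^{-1/2+\eta}$, for any fixed $\eta>0$. The same construction shows that the least number of points misclassified by a halfspace is NP-hard to approximate within $d^{1-\eta}$. The proof rests on lossless expanders and does not use the PCP theorem.

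*Keywords:* Minimum spanning ball; outlier detection; peeling; hardness of approximation; linear classification; lossless expander.

## 1. Introduction

The *minimum spanning ball* (MSB) of a finite set in $\mathbb R^d$ is the smallest ball containing it. A single stray point can change this ball completely. We therefore ask how many points must be discarded before the rest fit in a ball as small as that of the uncontaminated data.

The question arises whenever a class of patterns is described by a center and a radius. In their study of a self-organizing network for the MSB, Datta and Parui [9] suggested computing the ball, deleting its contact points and repeating. They reported success on data in 153 dimensions, but gave no guarantee. The method looks wasteful, since it may sacrifice $d$ valid points to remove one outlier. One would like to know whether some other efficient method is substantially more economical.

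Earlier work gives approximation schemes for the MSB with outliers [3, 11, 14], with running times exponential in $1/\varepsilon$, where $\varepsilon$ is the relative error allowed in the radius. The exact problem is strongly NP-hard [14]. It is closely related to minimizing the number of points misclassified by a halfspace [5]. For that problem, Arora *et al.* [2] and Amaldi and Kann [1] excluded all constant factors unless P = NP. They excluded factors up to $2^{\log^{1-\eta}d}$ unless NP has quasi-polynomial algorithms. The factor $O(d)$ is attainable [1].

For classification with margin $\gamma$, factors close to $1/\gamma$ are attainable [6], and Daniely *et al.* [8] showed that generalized linear methods cannot do much better. Against arbitrary algorithms that output a halfspace, Diakonikolas *et al.* [10] proved hardness for factors $(1/\gamma)^{1/\mathrm{poly}\log\log(1/\gamma)}$. These are the strongest worst-case hardness factors known to us under standard assumptions, and they are smaller than every fixed power of $d$ or $1/\gamma$.

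Here we determine the exponents, assuming only P ≠ NP. Peeling discards $O(\min\{d,\varepsilon^{-1/2}\})$ points per outlier (Theorem 1). Our main result, Theorem 2, shows that neither exponent can be lowered in time polynomial in the input length and $1/\varepsilon$.

Several ingredients are borrowed. The factor $d+1$ is the classical Helly argument (see [1]). Weighted peeling follows the local-ratio principle [4], and its bound parallels the hinge-loss bound for margins (see [6]). Umans [16] used dispersers to create approximation gaps without the PCP theorem. Hashing along a binary tree recalls Merkle's construction, and our consistency equations are of Sherali–Adams type. Self-composition and repetition of constraints are standard [1, 2]. We also recall a 2026 announcement by OpenAI of PCP-free polynomial-factor hardness for the closest vector and nearest codeword problems. We have not consulted it, and the unknowns there are integers or finite-field elements. The new step here is Lemma 3, which makes real linear constraints and sparsity together verify a hashed computation.

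Section 2 describes the algorithms and Section 3 analyzes them. The hard point sets are designed in Section 4. Applications follow in Section 5.

## 2. The Peeling Algorithms

Let $S$ be a set of $n$ rational points in $\mathbb R^d$, and let $z\ge0$ be a given integer. Write $r_z$ for the least radius of a ball that misses at most $z$ points of $S$.

**Definition 1.** An *$(\alpha,\varepsilon)$-solution* is a ball of radius at most $(1+\varepsilon)r_z$ that misses at most $\alpha z$ points of $S$.

Both algorithms rely on the following known fact.

**Result 1.** The center $W$ and the squared radius of the MSB of a nonempty finite rational set $T$ can be computed in polynomial time by convex quadratic programming [13]. The center is a convex combination
$$W=\sum_{P\in T}\lambda(P)P$$
of at most $d+1$ points on the boundary of the ball. Linear programming yields such weights, of polynomial bit length.

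We call the $\lambda(P)$ *contact weights*, and the points of positive weight *contact points*. If $n\le\alpha z$, any ball of radius zero is a solution. We therefore assume $n>\alpha z$ below.

**The Algorithm PEEL** ($\alpha=d+1$)

**Step 1.** Set $T=S$.

**Step 2.** Do the following $z$ times: compute the contact points of $T$ and delete them.

**Step 3.** Output the MSB of $T$.

This is the procedure of [9], with a fixed number of rounds in place of its empirical stopping rule. The second algorithm wears the contact points down in proportion to their weights.

**The Algorithm WEIGHTED-PEEL** (rational $0<\varepsilon\le1$, $\ \alpha=1+\lceil\sqrt{2/\varepsilon}\,\rceil$)

**Step 1.** Set $T=S$, give each point capacity 1, and set the budget to $\alpha z$.

**Step 2.** Compute contact weights $\lambda$ for $T$. Take the largest $t$, not exceeding the budget, such that $t\lambda(P)$ is at most the capacity of $P$ for all $P\in T$.

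**Step 3.** Subtract $t$ from the budget and $t\lambda(P)$ from the capacity of each $P$. Delete the points of capacity zero.

**Step 4.** If the budget is positive, return to Step 2. Otherwise output the MSB of $T$.

## 3. Analysis of the Peeling Algorithms

Fix a ball of radius $r_z$ that misses at most $z$ points. Call the missed points *outliers* and the others *valid*.

**Lemma 1.** *Let the MSB of $T\subseteq S$ have radius $R$, and let the outliers have total contact weight $\omega<1$. Then*
$$R^2\le r_z^2+\Big(\frac{\omega R}{1-\omega}\Big)^2. \tag{1}$$

**Proof.** Choose a valid point $P$ with probability $\lambda(P)/(1-\omega)$, and let $\bar P$ be its mean. Since $\sum\lambda(P)(P-W)=0$, we have $(1-\omega)\|\bar P-W\|\le\omega R$. The mean minimizes the expected squared distance, so $\mathbb E\|P-\bar P\|^2\le r_z^2$. Now use
$$R^2=\mathbb E\|P-W\|^2=\mathbb E\|P-\bar P\|^2+\|\bar P-W\|^2. \qquad\square$$

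**Theorem 1.** *In polynomial time, PEEL returns a $(d+1,0)$-solution. For rational $0<\varepsilon\le1$, WEIGHTED-PEEL returns a $(1+\lceil\sqrt{2/\varepsilon}\,\rceil,\varepsilon)$-solution in polynomial time.*

**Proof.** Each algorithm deletes at most $\alpha z$ points, and the radius never increases.

Suppose that PEEL ends with radius greater than $r_z$. By (1), each of its $z+1$ successive sets has an outlier among its contact points. These outliers are distinct, which is impossible.

Suppose that WEIGHTED-PEEL ends with radius greater than $(1+\varepsilon)r_z$. Then $z\ge1$, and in every round either $\omega=1$ or
$$\Big(\frac{\omega}{1-\omega}\Big)^2>1-\frac1{(1+\varepsilon)^2}\ge\frac\varepsilon2 .$$
In both cases $\omega>1/\alpha$. The values $t$ sum to $\alpha z$, so the outliers lose more than $z$ units of capacity. This is also impossible.

Every round of WEIGHTED-PEEL except possibly the last deletes a point. Choose one such point $P_i$ in round $i$. The equations $\sum_{j\le i}t_j\lambda_j(P_i)=1$ form a nonsingular triangular system with entries of polynomial bit length. Thus all the numbers $t_j$ have polynomial bit length, and the running times follow from Result 1. □

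## 4. The Design of Hard Point Sets

**Theorem 2.** *Fix $0<\eta<1$. Given a set of at most $d^2$ distinct rational points in $\mathbb R^d$ and an integer $z\ge1$, it is NP-hard to distinguish between the following cases.*

*(Yes) $(1+d^{-2})\,r_z<1$.*

*(No) Every ball of radius less than 1 misses more than $d^{1-\eta}z$ points.*

*Consequently, unless P = NP, no algorithm running in time polynomial in the input length and $1/\varepsilon$ always returns an $(\alpha,\varepsilon)$-solution with $\alpha=O(d^{1-\eta})$. The same holds for $\alpha=O(\varepsilon^{-1/2+\eta})$.*

The proof has three stages.

**Stage 1.** An NP-hard problem is encoded by probability tables. A yes-instance admits point masses, while a no-instance forces some table to be widely spread.

**Stage 2.** The system of tables is composed with itself until the gap almost equals the number of variables.

**Stage 3.** The linear constraints are turned into points near the unit sphere.

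We first record two known results.

**Result 2.** The following problem is NP-hard. Given nonempty sets $U_1,\dots,U_k\subseteq\mathbb F_2^k$, each of size at most 8, decide whether $0\in U_1+\dots+U_k$. One may require $k$ to be a power of two exceeding any fixed constant.

To see this, take a 3-CNF formula. Introduce a coordinate for each pair of distinct clauses and each variable they share. Every satisfying assignment of clause $i$ gives a vector of $U_i$, which carries the assigned values in the coordinates involving $i$ and zero elsewhere. A choice of vectors sums to zero exactly when the assignments agree. Padding with zero coordinates and sets $\{0\}$ gives the stated form.

**Result 3** (Guruswami, Umans and Vadhan [12, Theorem 3.3]). Let $E$ be irreducible of degree $k$ over $\mathbb F_q$, and let $h\ge2$ and $m\ge1$ be integers. For a polynomial $f$ over $\mathbb F_q$ of degree less than $k$ and a *seed* $s\in\mathbb F_q$, put
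$$H_sf=\big((f^{h^i}\bmod E)(s)\big)_{i=0}^{m-1}\in\mathbb F_q^m .$$
Then every set $Y$ of at most $h^m$ such polynomials satisfies
$$\sum_s|H_s(Y)|\ge\big(q-(k-1)(h-1)m\big)|Y|.$$

Fix an integer $c\ge3$, put $m=64c$, and take an instance of Result 2 with $k\ge m$. Set
$$h=k^m,\qquad q=k^{m+8},\qquad \ell=h^m=k^{m^2},\qquad \delta=k^{-6},\qquad Z=\mathbb F_q^m .$$
The field and the polynomial $E$ can be constructed deterministically in polynomial time [15].

Identify each $u\in\mathbb F_2^k$ with the polynomial whose coefficients are its coordinates. Since $h$ and $q$ are powers of two, each $H_s$ is additive, as observed in [7]. Writing $\mathbb E_s$ for the average over seeds, Result 3 gives
$$\mathbb E_s|H_s(Y)|\ge(1-\delta)|Y|\qquad\text{whenever }|Y|\le\ell. \tag{2}$$

**Lemma 2.** *(a) For every distribution $\mu$ on at most $\ell$ vectors, there are maps $D_s:Z\to\operatorname{supp}\mu$ such that $\mathbb E_s\Pr_{u\sim\mu}[D_s(H_su)\ne u]\le\delta$.*

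*(b) Let $G_s\subseteq Z$ and $|G_s|\le\ell/4$ for each $s$. Then fewer than $\ell$ vectors $u$ satisfy $H_su\in G_s$ for at least half of the seeds.*

**Proof.** (a) Let $D_s(x)$ be a most probable preimage of $x$ in the support, or any support element if there is no such preimage. Put $Y_\tau=\{u:\mu(u)>\tau\}$. The probability of correct decoding is
$$\sum_x\max_{u:H_su=x}\mu(u)=\int_0^1|H_s(Y_\tau)|\,d\tau,$$
where an empty maximum is zero. By (2), its average is at least $(1-\delta)\int_0^1|Y_\tau|\,d\tau=1-\delta$.

(b) Suppose that $Y$ consists of $\ell$ such vectors. Then
$$|H_s(Y)|\le|G_s|+|\{u\in Y:H_su\notin G_s\}|.$$
The right side averages at most $3\ell/4$, contrary to (2). □

### 4.1. *The tables*

Place $U_1,\dots,U_k$ at the leaves of a complete binary tree. For an internal node $v$ with children $a,b$, put $U_v=U_a+U_b$. Choosing one vector at each leaf determines partial sums $u_v\in U_v$ at all nodes.

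A *table* is a probability distribution on a finite index set. We use the following tables, for all seeds $s,t$. The last column gives the index on which the table is meant to be concentrated.

| Table | Nodes $v$ | Index set | Intended index |
|---|---|---|---|
| $L_v$ | leaves | $U_v$ | $u_v$ |
| $A_{v,s}$ | all | $Z$ | $H_su_v$ |
| $A_{v,s,t}$ | all | $Z^2$ | $(H_su_v,H_tu_v)$ |
| $C_{v,s}$ | internal | $Z^2$ | $(H_su_a,H_su_b)$ |
| $C_{v,s,t}$ | internal | $Z^4$ | $(H_su_a,H_tu_a,H_su_b,H_tu_b)$ |

The tables $A_{v,s}$ are called *small*. A *link* from a table $T$ to a table $T'$ by a map $\varphi$ is the linear condition $\varphi_*T=T'$, where $\varphi_*T$ is the image distribution. We impose these links for all seeds.

1. At a leaf, $L_v$ is linked to $A_{v,s,t}$ by $H_{s,t}:u\mapsto(H_su,H_tu)$.
2. At every node, $A_{v,s,t}$ is linked to $A_{v,s}$ by the first projection.
3. At an internal node, write an index of $C_{v,s,t}$ as $(x,x',y,y')$. This table is linked
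   - to $A_{a,s,t}$ by $(x,x')$, and to $A_{b,s,t}$ by $(y,y')$;
   - to $C_{v,s}$ by $(x,y)$, and to $C_{v,t}$ by $(x',y')$;
   - to $A_{v,s,t}$ by $(x+y,x'+y')$.
4. The first leaf table is linked to $A_{\mathrm{root},s}$ by the constant map 0.

In a yes-instance, point masses at the intended indices satisfy every link.

Let $\Delta$ denote total variation distance. It is convex and does not increase when a map is applied to both distributions. The distance between the laws of two jointly distributed variables is at most the probability that they differ. We call the tables *$\delta$-consistent* if $\Delta(\varphi_*T,T')\le\delta$ for every link.

The idea of the next lemma is that concentrated tables can be decoded into genuine partial sums. The tables with two seeds force different seeds to decode alike. The error grows by a constant factor at each level, which is affordable because the tree has logarithmic depth.

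**Lemma 3.** *In a no-instance, every $\delta$-consistent family of tables has a small table with more than $\ell/4$ entries of size at least $\delta/|Z|$.*

**Proof.** Suppose otherwise. Let $G_{v,s}$ be the set of indices at which $A_{v,s}$ is at least $\delta/|Z|$. Then
$$|G_{v,s}|\le\ell/4,\qquad A_{v,s}(Z\setminus G_{v,s})\le\delta. \tag{3}$$
For each node $v$ of height $j$, we construct a distribution $\mu_v$ on at most $\ell$ elements of $U_v$ such that
$$\mathbb E_{s,t}\,\Delta\big(A_{v,s,t},(H_{s,t})_*\mu_v\big)\le e_j,\qquad e_j=(6\cdot12^j-5)\delta. \tag{4}$$
The distribution $\mu_v$ will not depend on the seeds. At a leaf, take $\mu_v=L_v$. Now let the children $a,b$ of $v$ satisfy (4), and write $e=e_j$.

*Decoding the children.* Take maps $D_{a,s}$ and $D_{b,s}$ from Lemma 2(a) for $\mu_a$ and $\mu_b$. For given $s,t$, call $(x,x')$ *regular for $a$* if
$$D_{a,s}(x)=D_{a,t}(x')\quad\text{and}\quad (x,x')=H_{s,t}\big(D_{a,s}(x)\big).$$
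Define regularity for $b$ in the same way. Under $(H_{s,t})_*\mu_a$, the probability of irregularity averages at most $2\delta$ over the seeds.

Draw $(x,x',y,y')$ from $C_{v,s,t}$. Let $p_{s,t}$ be the probability that $(x,x')$ is irregular for $a$ or $(y,y')$ is irregular for $b$. By (4) and the links to the children,
$$\mathbb E_{s,t}\,p_{s,t}\le2(2\delta+e+\delta)=2e+6\delta. \tag{5}$$

*Comparing the seeds.* Let $\nu_s$ be the image of $C_{v,s}$ under $(x,y)\mapsto D_{a,s}(x)+D_{b,s}(y)$. It is a distribution on $U_v$. For the quadruple drawn above, put
$$u=D_{a,s}(x)+D_{b,s}(y),\qquad u'=D_{a,t}(x')+D_{b,t}(y').$$
By the links to $C_{v,s}$ and $C_{v,t}$, the laws of $u$ and $u'$ are within $\delta$ of $\nu_s$ and $\nu_t$, respectively. When both pairs are regular, we have $u=u'$, and additivity gives $(x+y,x'+y')=H_{s,t}u$. Using also the link to $A_{v,s,t}$, we obtain
$$\Delta(\nu_s,\nu_t)\le p_{s,t}+2\delta,\qquad \Delta\big(A_{v,s,t},(H_{s,t})_*\nu_s\big)\le p_{s,t}+2\delta .$$
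Put $\nu=\mathbb E_t\nu_t$. By convexity, $\Delta(\nu_s,\nu)\le\mathbb E_t\Delta(\nu_s,\nu_t)$. The triangle inequality and (5) now give
$$\mathbb E_{s,t}\,\Delta\big(A_{v,s,t},(H_{s,t})_*\nu\big)\le4e+16\delta. \tag{6}$$

*Reducing the support.* From (6), link 2 and (3),
$$\mathbb E_s\Pr_{u\sim\nu}[H_su\notin G_{v,s}]\le4e+18\delta .$$
Let $Y$ be the set of vectors $u$ with $H_su\in G_{v,s}$ for at least half of the seeds. By Markov's inequality, $\nu$ has mass at most $8e+36\delta$ outside $Y$. By Lemma 2(b), $|Y|<\ell$.

Obtain $\mu_v$ by moving all the mass outside $Y$ to one element of $U_v$. Its support has at most $\ell$ elements, and its error in (4) is at most
$$(4e+16\delta)+(8e+36\delta)=12e+52\delta\le e_{j+1}.$$
This completes the induction.

At the root, $j=\log_2k$, so $e_j\le6k^4\delta=6/k^2$. Links 2 and 4 therefore imply
$$\mathbb E_s\Pr_{u\sim\mu_{\mathrm{root}}}[H_su=0]\ge1-6/k^2-2\delta>\tfrac12 .$$
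But every $u\in U_{\mathrm{root}}$ is nonzero. The first coordinate of $H_su$ is then the value at $s$ of a nonzero polynomial of degree less than $k$. It vanishes for a fraction less than $k/q<1/2$ of the seeds, a contradiction. □

### 4.2. *Composition*

The spread in Lemma 3 is nearly the size of a small table, but the other tables are much larger. We make their cost negligible by composing through the small tables only.

**Lemma 4.** *For each fixed integer $c\ge3$, an instance of Result 2 can be transformed in polynomial time into a polynomially bounded integer $B\ge k$ and a system of linear equations with the following properties.*

*There are at most $B^{c+1}$ variables and at most $B^{c+1}$ equations. Each equation has right side 0 or 1 and at most $B$ nonzero coefficients, all equal to $\pm1$. Moreover, with $\xi=B^{-c-1}$:*

*(Yes) In a yes-instance, there is a 0–1 solution with at most $B$ ones.*

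*(No) In a no-instance, every real vector that satisfies each equation within $\xi$, and has all coordinates at least $-\xi$, has more than $B^{c-1}$ coordinates greater than $\xi$.*

**Proof.** A *copy* has one variable for each entry of each table of Section 4.1. Its equations are the links, written entry by entry, together with equations saying that each table sums to the *scale* of the copy.

There is one copy of depth 0, and its scale is the constant 1. For $j<m-1$, each variable of each small table in a copy of depth $j$ serves as the scale of its own new copy of depth $j+1$.

A copy has at most $7kq^2$ tables and $9kq^2$ links. Its numbers of variables and of equations are therefore at most $16kq^2|Z|^4\le M$, where $M=|Z|^5$. Each equation involves at most $M$ variables. The number of small tables in a copy is at most $\sigma=k^{m+10}$, so there are at most $(\sigma|Z|)^m$ copies.

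Put $B=k^{64m^2}$, so that $B^c=k^{m^3}$, and put $\theta=\delta/(2|Z|)$. Since $|Z|=k^{m^2+8m}$, we have
$$
\begin{aligned}
M(\sigma|Z|)^m&=k^{m^3+14m^2+50m}\le B^{c+1},\\
M\sigma^m&=k^{6m^2+50m}\le B,\\
7M\theta^{-m}&\le7k^{m^3+13m^2+47m}\le1/\xi,\\
(\ell/4)^m&\ge k^{m^3-m}\ge B^{c-1}.
\end{aligned}\tag{7}
$$
The first two lines give the size bounds.

**Case 1: a yes-instance.** Proceed down the depths. Fill each copy of scale 1 with the intended point masses, and each copy of scale 0 with zeros. At most $\sigma^m$ copies have scale 1, so there are at most $M\sigma^m\le B$ ones.

**Case 2: a no-instance.** Take a vector as in the statement, and consider a copy whose scale has value $\kappa\ge\theta^{m-1}$. Divide its variables by $\kappa$. By (7), its equations, now with scale 1, and nonnegativity hold within
$$\zeta=\xi/\kappa\le\theta/(7M).$$

In each table, replace negative entries by zero and then normalize the sum to 1. These operations change the table by at most $M\zeta$ and $(M+1)\zeta$ in the $\ell_1$ norm, hence by at most $3M\zeta$ in all. Each link originally had $\ell_1$ error at most $M\zeta$. It now has error at most $7M\zeta\le\delta$.

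By Lemma 3, more than $\ell/4$ entries of some corrected small table are at least $2\theta$. Before correction they were at least $2\theta-3M\zeta\ge\theta$. The corresponding original variables are thus at least $\kappa\theta$.

By induction, at least $(\ell/4)^j$ copies of depth $j$ have scale at least $\theta^j$, for $0\le j\le m-1$. One more application of the argument gives more than $(\ell/4)^m\ge B^{c-1}$ variables of value at least $\theta^m>\xi$. □

### 4.3. *The points*

**Proof of Theorem 2.** Choose $c\ge3$ with $7/(c+4)\le\eta$. Take the system of Lemma 4, with $N$ variables, and put
$$d=B^{c+4},\qquad z=B,\qquad\gamma=B^{-c-3}.$$
The choice of $c$ gives $d^{1-\eta}\le B^{c-3}$, and hence
$$2d^{1-\eta}z\le B^{c-1}. \tag{8}$$

Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^N$. We form a list of vectors in $\mathbb R^{N+1}$. The *firm* vectors are

- $(-a,\,b+\xi)$ and $(a,\,\xi-b)$ for each equation $a\cdot w=b$;
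- $(\mathbf e_j,\xi)$ for each $j$;
- $(0,1)$.

Each firm vector is listed $B^{c-1}+1$ times. The *soft* vectors $(-\mathbf e_j,\xi)$ are listed once each. The list has at most $9B^{2c}\le d^2/2$ members $p_i$, and $1\le\|p_i\|^2\le2B$.

Choose positive rational multiples $P_i$ of the $p_i$ such that
$$1\le\|P_i\|^2\le1+\gamma^2/2. \tag{9}$$
The admissible multipliers fill intervals of inverse polynomial length. We can therefore choose them in polynomial time so that the $P_i$ are distinct. Append zero coordinates to place the points in $\mathbb R^d$.

**Case 1: a yes-instance.** Let $w$ be the sparse 0–1 solution. Then $\|(w,1)\|^2\le2B$, and $p_i\cdot(w,1)\ge\xi$ with at most $z$ exceptions. Let $V$ be the unit vector in the direction of $(w,1)$. Apart from those exceptions,
$$P_i\cdot V\ge\xi/(2B)\ge\gamma, \tag{10}$$
and so
$$\|P_i-\gamma V\|^2\le1+\gamma^2/2-2\gamma^2+\gamma^2=1-\gamma^2/2.$$
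Since $d^{-2}\le\gamma^2/4$, it follows that
$$(1+d^{-2})^2r_z^2\le e^{\gamma^2/2}(1-\gamma^2/2)<1.$$

**Case 2: a no-instance.** We claim that every $W\in\mathbb R^d$ satisfies
$$|\{i:P_i\cdot W\le0\}|>B^{c-1}. \tag{11}$$
The appended coordinates play no part. If some firm vector has nonpositive product with $W$, its repetitions prove the claim. Otherwise coordinate $N+1$ of $W$ is positive, and we may rescale $W$ to $(w,1)$. The other firm vectors show that $w$ satisfies the equations and nonnegativity within $\xi$. By Lemma 4, more than $B^{c-1}$ soft vectors have negative product with $W$. This proves (11).

If $P_i\cdot W\le0$, then $\|P_i-W\|\ge\|P_i\|\ge1$. By (8) and (11), every ball of radius less than 1 misses more than $d^{1-\eta}z$ points.

This establishes the stated gap. For the last assertion, use the gap with $\eta/2$ in place of $\eta$, and take $\varepsilon=d^{-2}$. Padding in Result 2 makes $d$ exceed any fixed constant, so either proposed factor is at most $d^{1-\eta/2}$. The returned ball then has radius less than 1 exactly in the yes-case. □

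**Computational Cost**

For fixed $\eta$, the integers $c$ and $m$ are constants. All sizes above are bounded by fixed powers of $k$, so the reduction is deterministic and takes polynomial time. The degree of the polynomial grows as $\eta$ decreases.

## 5. Applications

### 5.1. *Outlier detection*

The two theorems determine the exponent for every inverse polynomial tolerance in the radius.

**Corollary 1.** *Fix a rational $a>0$, and let $\varepsilon=d^{-a}$. An $(\alpha,\varepsilon)$-solution with $\alpha=O(d^{\min\{1,a/2\}})$ can be found in polynomial time. Unless P = NP, no smaller fixed exponent can be guaranteed in polynomial time.*

**Proof.** The upper bound is Theorem 1, applied with a rational tolerance between $\varepsilon/2$ and $\varepsilon$. For $a\ge2$, the lower bound follows from Theorem 2, since $\varepsilon\le d^{-2}$.

For $a<2$, embed the hard instances in dimension $d'=\lceil d^{2/a}\rceil$. Then $(d')^{-a}\le d^{-2}$. A factor $O((d')^b)$ with $b<a/2$ would be $O(d^{2b/a})$, and $2b/a<1$. □

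### 5.2. *Linear classification*

A unit vector $V$ classifies a point $P$ with label $y\in\{\pm1\}$ *with margin $\gamma$* if $y\,V\cdot P\ge\gamma$.

**Corollary 2.** *Fix $0<\eta<1$. Given at most $d^2$ labelled rational points in the unit ball of $\mathbb R^d$ and an integer $z'\ge1$, it is NP-hard to distinguish between the following cases.*

*(Yes) Some unit vector classifies all but at most $z'$ points with margin $1/d$.*

*(No) Every affine halfspace misclassifies more than $d^{1-\eta}z'$ points.*

**Proof.** Take the points of Section 4.3. Label $P_i/2$ positive and $-P_i/2$ negative, and put $z'=2z$. The yes-case follows from (10), since $\gamma/2\ge1/d$.

If a halfspace with inward normal $W$ classifies both $P_i/2$ and $-P_i/2$ correctly, then $P_i\cdot W>0$. The no-case follows from (8) and (11). □

Thus the factor $O(d)$ of [1] has the optimal exponent unless P = NP. In terms of the sample size $n$, the corollary excludes every factor $n^{1/2-\eta}$.

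The exponent of the margin is optimal too. Suppose that some unit vector has margin $\gamma$ on all but $z'$ points of the unit ball. Its total hinge loss $\sum\max\{0,1-y\,V\cdot P/\gamma\}$ is at most $(1+1/\gamma)z'$. Minimizing this convex loss over $\|V\|\le1$ therefore gives a halfspace with $O(z'/\gamma)$ errors. By Corollary 2, unless P = NP, no algorithm polynomial in the input length and $1/\gamma$ can always find a halfspace with at most $\gamma^{-1+\eta}z'$ errors.

### 5.3. *Sparse nonnegative solutions*

**Corollary 3.** *For every fixed $0<\eta<1$, it is NP-hard to approximate within $N^{1-\eta}$ the least number of nonzero coordinates in a nonnegative solution of a linear system in $N$ variables. This holds even for coefficients in $\{0,\pm1\}$.*

**Proof.** The gap in Lemma 4 is $B^{c-2}\ge N^{(c-2)/(c+1)}$. Take $c$ large. □

## 6. Conclusions

Deleting the contact points of the minimum spanning ball may cost $d+1$ points per outlier. A relative error $\varepsilon$ in the radius lowers the cost to $O(\min\{d,\varepsilon^{-1/2}\})$. We have proved that, unless P = NP, no algorithm polynomial in the input length and $1/\varepsilon$ improves either exponent. The same construction gives the optimal exponents, in the dimension and in the margin, for fitting a halfspace with few errors.

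These are worst-case statements, and they leave room for improvements by logarithmic or other subpolynomial factors. The hard instances have a vanishing fraction of outliers and a tolerance $\varepsilon$ tending to zero. The latter is necessary, since approximation schemes exist for fixed $\varepsilon$. The classification bounds concern algorithms whose output is a halfspace. Whether the same exponents are forced on learners with unrestricted hypotheses is not settled here.
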